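# Learning the Hierarchy for Polylogarithmic Time Multiclass Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider prediction among $k$ classes when some label tree of logarithmic depth fits the data, but the learner does not know it. We give a node objective under which greedy top-down construction competes with that tree. For every fixed $\delta>0$, every base class and every distribution, the result has at most $k^{1+\delta}$ leaves and depth $T=(\log k)^{O(1/\delta)}$. Its error is at most $T$ times that of the best such tree. No weak learning assumption is needed, and the construction can run in one pass over an i.i.d. stream. This trade-off between size and depth is optimal for algorithms that select classifiers one at a time, whatever objectives they use. We also determine what can be done when nodes are trained only by binary classification. With $Q$ calls to a learner of VC dimension $d\le k$, about $d/\log Q$ classifier evaluations per prediction are necessary and sufficient, up to factors polylogarithmic in $k$.

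## 1 Introduction

A one-against-all predictor evaluates $k$ classifiers on every example. A balanced *label tree*, which has one leaf per class and a binary classifier at each internal node, evaluates only $\log_2 k$. Its accuracy depends on how the classes are grouped, so the hierarchy usually has to be learned.

Choromanska and Langford [1] proposed to learn it from the top down, by solving a *partition problem* at each node. Their target was a tree with $O(k)$ nodes and depth $O(\log k)$. Their theorem assumes that every node the algorithm visits has a split with advantage $\gamma$, and it reaches leaf entropy $\alpha$ with $k^{O(\ln(1/\alpha)/\gamma^2)}$ nodes. This leaves a basic question open. Suppose that an accurate shallow label tree exists, and that we can solve partition problems. Can we then build an accurate tree that is both small and shallow?

The difficulty is that a greedy learner may leave the hidden tree at its first step. Restricted to the labels that survive, the hidden tree can become a long chain. The pure splits along this chain are tiny, and the balanced ones are impure.

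Our main result, in Section 2.3, answers the question positively. The idea is to accept splits that are both lopsided and impure. Labels that straddle a split are copied to both children, and copying is cheap when one child is small. A single inequality on the sizes of the children replaces the balance requirement. It yields $k^{1+\delta}$ leaves and polylogarithmic depth. Section 3 gives an online version.

Could a better objective remove $\delta$? Section 2.4 shows that none can. For every algorithm that optimizes over one classifier at a time, depth $(\log k)^C$ costs $k^{1+\Omega(1/C)}$ leaves, even when a perfect label tree exists.

Could binary classification do the work at the nodes? The practical algorithms of [1, 6] are reductions of this kind. Section 4 gives nearly matching upper and lower bounds for such reductions. In particular, a tree of polynomial size can require exponentially many calls to the binary learner.

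The table summarizes the results when a perfect label tree of depth $O(\log k)$ exists. Tildes hide factors polylogarithmic in $k$, and the theorems give the parameter ranges.

| Primitive | Resource | Optimal value |
|---|---|---|
| Any objective of one classifier | Leaves at depth $T$ | $k^{1+\Theta(\log\log k/\log T)}$ |
| $Q$ binary classification calls | Evaluations per example | $\tilde\Theta(d/\log Q)$ |
| $Q$ binary classification calls | Leaves | $\exp\tilde\Theta(d/\log Q)$ |

To our knowledge all four theorems are new. Like the theorem of [1], the upper bounds assume that the optimization at a node can be carried out.

### 1.1 Prior Work

The Filter tree [7] has logarithmic cost but takes the hierarchy as given. Boosting guarantees for learned hierarchies [1, 3, 4, 5, 6] follow Kearns and Mansour [2]. They assume an advantage at the nodes the algorithm happens to visit, and their size bounds are exponential in an inverse power of that advantage. Daumé et al. [6] regard the online construction of an optimal logarithmic time predictor as apparently intractable.

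The closest result that assumes only the existence of a good tree, together with distributional conditions, is due to Khanna, Padaki and Waingarten [8]. For nearest neighbor search with Gaussian-like marginals and a perfect balanced halfspace tree, they obtain barely sublinear query time. Their algorithm runs in polynomial time without an oracle, so the two results are incomparable. Their analysis, adapted from [9], compares each split with a union of intersections of hidden halfspaces. Our Lemma 1 needs only one hidden classifier.

Overlapping label lists, chosen to trade accuracy against efficiency, appear in Deng et al. [10] and in the Recall Tree [6]. Our contribution is the particular constraint and the guarantee that follows from it. Trade-offs of a similar shape are known for rebalancing a formula that is given explicitly [11].

Section 4 borrows several ideas. Partitioning a confusion graph is due to Bengio et al. [12], and boosting with random label partitions to Schapire [13]. The residual condition we use is multiaccuracy [14], applied as in loss outcome indistinguishability [15]. Khot and Naor [16] study random probes of a convex body, with bounds in terms of the ambient dimension, which here is $k$. Our last lower bound uses the norm and the grouping argument of Montgomery-Smith [17], in the manner of work on random polytopes [18].

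## 2 Framework and main results

This section introduces the objective and states its guarantees. Proofs are in the Supplementary Material.

### 2.1 Setting

Examples $(x,y)$ are drawn from a distribution $P$ on $\mathcal X\times[k]$, which may be the empirical distribution of a training set. The base class $\mathcal H$ consists of functions $h:\mathcal X\to\{-1,1\}$ and has VC dimension at most $d$, where $d\ge1$.

A *tree* has a member of $\mathcal H$ at each internal node and a label at each leaf. It is a *label tree* if every label occurs at exactly one leaf. We write $\mathrm{OPT}_D$ for the least error of a label tree of depth at most $D$. We assume that all optima are attained. The letters $c,C$ denote positive absolute constants.

An algorithm obtains classifiers from an oracle. It knows the joint law of the label and the outputs of the classifiers received so far. It has no other access to $x$ or $\mathcal H$.

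**Definition 1 (Node oracle).** The algorithm supplies a score, which is any real function of the joint law of $h(x)$, $y$ and the outputs of earlier classifiers. The oracle returns a maximizer $h\in\mathcal H$.

This covers the objective of [1], entropy and the Gini index, at any node and under any reweighting. It also permits backtracking. It excludes joint optimization over several new classifiers.

**Definition 2 (Binary oracle).** The algorithm supplies a weight $\omega$, which is a real function of $y$ and the outputs of earlier classifiers. The oracle returns $h\in\mathcal H$ maximizing $|\mathbb E[\omega h(x)]|$.

Up to negating $h$, this is binary classification with label $\operatorname{sign}\omega$ and importance $|\omega|$. In the lower bounds, the rule for breaking ties is part of the problem.

### 2.2 An objective for overlapping partitions

Fix $\delta\in(0,1]$ and a depth $D$, and put
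$$\eta=(4D)^{-1-1/\delta}.$$
Each node carries a list $A\subseteq[k]$ of candidate labels. The root carries $[k]$.

**Definition 3 (Admissible split).** A split of a node with list $A$ consists of $h\in\mathcal H$ and nonempty lists $A_{-1},A_{1}\subseteq A$ for the children. The lists may overlap. The split is *admissible* if
$$|A_{-1}|^{1+\delta}+|A_{1}|^{1+\delta}\le(1-\eta/2)\,|A|^{1+\delta}. \tag{1}$$

**Definition 4 (Loss).** The loss of a split is
$$P\big(x\text{ reaches the node},\ y\in A,\ y\notin A_{h(x)}\big).$$

The objective is to minimize the loss over admissible splits. The loss plays the role of the purity factor of [1], and (1) takes the place of balancedness.

Given $h$ and the two list sizes, each best list consists of the most frequent labels on its side. A classifier is therefore scored by sorting, and one call to the node oracle solves the problem. If $\mathcal H$ can be enumerated efficiently, as for decision stumps, this takes polynomial time.

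The following lemma shows that the hidden tree remains useful whatever the earlier splits were.

**Lemma 1.** *Let $\mathcal T^*$ be a label tree of depth at most $D$, and let $A\subseteq[k]$ with $|A|\ge2$. There is an admissible split $(h,A_{-1},A_1)$ of $A$ such that $y\in A_{h(x)}$ whenever $y\in A$ and $\mathcal T^*(x)=y$.*

### 2.3 Quality of the whole tree

The greedy algorithm applies an admissible split of least loss at every node whose list has two or more labels. Every other node is a leaf and predicts its only label.

**Theorem 1.** *For every $P$, $\mathcal H$, $D\ge\log_2k$ and $\delta\in(0,1]$, the greedy tree has at most $k^{1+\delta}$ leaves and depth at most*
$$T=4(4D)^{1+1/\delta}\ln k.$$
*Its error is at most $T\cdot\mathrm{OPT}_D$.*

In particular, if some label tree of depth $O(\log k)$ is perfect, then the greedy tree is perfect and has polylogarithmic depth. Taking $\delta=\sqrt{\ln\ln k/\ln k}$ gives $k^{1+o(1)}$ leaves and depth $k^{o(1)}$. Prediction follows a single path, so the depth accounts for all of its cost.

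To see why the theorem holds, follow the heavy path of the hidden tree, restricted to the $m$ labels at a node. Stop at the first hidden classifier that peels off at least $\eta m$ labels. At most $D\eta m$ labels have left the path earlier, and only these can straddle the split. In the worst case the small child costs about $(D\eta m)^{1+\delta}$, while the large child saves about $\eta m^{1+\delta}$. Our choice of $\eta$ makes the saving larger than the cost.

### 2.4 Optimality of the trade-off

For $D=O(\log k)$ and a depth budget $T\ge(\ln k)^4$, Theorem 1 gives $k^{1+O(\ln\ln k/\ln T)}$ leaves. The excess in the exponent is optimal up to a constant factor.

**Theorem 2.** *Let $k$ be large, let $\ln k\le T\le\exp((\ln k)^{2/3})$, and let $Q\le\exp(k^{1/4})$. For every randomized algorithm making at most $Q$ calls to the node oracle, there is a problem with the following properties.*

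1. *A label tree of depth $(1+o(1))\log_2k$ has error zero.*
2. *With probability at least $0.9$, every tree over the returned classifiers with depth at most $T$ and error at most $1/2$ has at least $k^{1+\ln\ln k/(200\ln T)}$ leaves.*

The proof plants a slowly growing chain and hides each of its classifiers among relabeled copies. One classifier alone cannot be told from its copies, and the copies do not fit together into a small tree.

## 3 The online algorithm

The greedy tree can be grown in one pass. For $\epsilon\in(0,1/2)$, give a leaf with $m\ge2$ labels a buffer of capacity
$$\big\lceil C\,(d+m+\ln k)\,(T/\epsilon)\ln(T/\epsilon)\big\rceil .$$

> **Algorithm 1 (online tree construction)**
>
> Start with one leaf whose list is $[k]$. For each example $(x,y)$:
> 1. Route $x$ to a leaf and predict any label on its list.
> 2. If the list contains $y$ and at least one other label, add $(x,y)$ to the leaf's buffer.
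> 3. If the buffer is full, apply the admissible split of least loss on the buffer, and discard the buffer.

Routing an example takes at most $T$ classifier evaluations, and each example enters at most one partition problem. The size bound holds by construction, so nodes never need to be recycled.

**Corollary 1.** *On $n$ i.i.d. examples, the tree of Algorithm 1 has at most $k^{1+\delta}$ leaves and depth at most $T$. The expected number of mistakes is at most*
$$2n\,(T\cdot\mathrm{OPT}_D+\epsilon)+O\big(k^{1+\delta}(d+T)(T/\epsilon)\ln(T/\epsilon)\big).$$

## 4 Training the nodes by binary classification

We now allow only the binary oracle. We also allow a predictor to evaluate its classifiers adaptively and combine their outputs in any way. Let $\Pi$ denote a fixed polynomial in $D$, $\log k$ and $1/\epsilon$.

**Theorem 3.** *For every integer $q\ge1$ and $\epsilon\in(0,1)$, there is an algorithm that makes at most $qk\Pi$ calls to the binary oracle. Its predictor stores at most $k\Pi$ classifiers and evaluates at most*
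$$\Big(1+\frac{\min(d,k)}{\ln 2q}\Big)\Pi$$
*of them per example. With probability at least $0.9$, its error is at most $O(D\log^2k)\cdot\mathrm{OPT}_D+\epsilon$.*

At each node the algorithm boosts a softmax model, using random projections of the residual as binary problems. It stops when the model rarely confuses labels across any node of the hidden tree. It then splits the labels along a sparse cut of the confusion graph.

Theorem 3 counts classifier evaluations. Its predictor also performs up to $O(k)$ arithmetic operations per evaluation, so it does not run in polylogarithmic time. Unfolding it into an ordinary tree removes the arithmetic, but makes the size exponential in the number of evaluations. Both the number of evaluations and this size are nearly optimal.

**Theorem 4.** *Let $k$ be a large power of two, and let $C\ln k\,\ln(kQ)\le d\le k$. For every randomized algorithm making at most $Q$ calls to the binary oracle, there is a problem with $|\mathcal H|\le2^d$ on which a label tree of depth $\log_2k$ has error zero. With probability at least $0.9$, the returned classifiers satisfy the following.*

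1. *Every predictor over them with error at most $1/2$ evaluates at least $c\,d/(\ln k\,\ln(kQ))$ classifiers on some example.*
2. *If $d\le k^{1/4}$, every tree over them with error at most $1/2$ has at least $\exp(c\,d/\ln(kQ))$ leaves.*

On these problems Theorem 1 builds a perfect tree with $k^2$ leaves from $k^2$ partition problems. By part 2, a tree of polynomial size takes $2^{\Omega(d/\log k)}$ binary problems once $d\gg\log^2 k$. This makes precise the observation in [1] that partitioning is a different task from binary classification.

## 5 Conclusion

If an accurate shallow label tree exists, a solver for single partitions suffices to learn an accurate tree of nearly linear size and polylogarithmic depth. The splits must be allowed to be unbalanced and to overlap. No node objective gives a better trade-off, and binary classification cannot replace the solver efficiently.

Three limitations remain. The error bound loses a polylogarithmic factor, so it is informative only at low noise. The online guarantee is for i.i.d. streams. Finally, we give no efficient node solver for unrestricted halfspaces, where a closely related problem is NP-hard [8].

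---

# Supplementary Material

## 6 Proof of Lemma 1

Let $m=|A|$ and $p=1+\delta$. Start at the root of $\mathcal T^*$ and always move to a child with the most labels of $A$ below it. At the $j$th node of this path, let $B_j$ be the set of labels of $A$ below the other child, which we call the light child.

The path ends at a label of $A$ after at most $D$ steps. Hence $\sum_j|B_j|=m-1\ge m/2$, and some $|B_j|$ is at least $m/(2D)\ge\eta m$. Take the first $j$ with $|B_j|\ge\eta m$, and put $\beta=|B_j|/m$. Then $\beta\in[\eta,1/2]$.

Let $h$ be the classifier at the $j$th node. Give its light side the list $B_1\cup\dots\cup B_j$, and its heavy side the list $A\setminus B_j$. Suppose that $\mathcal T^*(x)=y\in A$. If $y\in B_i$ with $i<j$, then $y$ is on both lists. Otherwise $x$ passes through the $j$th node, and $h$ sends it to the side containing $y$. In both cases $y\in A_{h(x)}$.

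For admissibility it suffices to show that
$$f(\beta):=(\beta+D\eta)^p+(1-\beta)^p\le1-\eta/2\qquad\text{on }[\eta,1/2].$$
Since $f$ is convex, we check the endpoints. From $\eta^\delta=(4D)^{-p}$ we get
$$f(\eta)\le(2D\eta)^p+1-\eta=2^{-p}\eta+1-\eta\le1-\eta/2.$$
Also $D\eta\le\frac14\,4^{-1/\delta}\le\delta/16$. The map $s\mapsto s^p$ is $2$-Lipschitz on $[0,1]$, so
$$f(1/2)\le2^{-\delta}+2D\eta\le1-\delta/2+\delta/8\le1-\eta/2.\qquad\square$$

## 7 Proof of Theorem 1

By Lemma 1, an admissible split always exists. By (1) and induction, a node with list $A$ has at most $|A|^{1+\delta}$ leaves below it. Along every edge, $|A|^{1+\delta}$ shrinks by a factor of at least $1-\eta/2$. The depth is therefore at most $2(1+\delta)\ln k/\eta\le T$.

Let $\mathcal T^*$ attain $\mathrm{OPT}_D$. By Lemma 1, the split chosen at a node $v$ has loss at most
$$P(x\text{ reaches }v,\ \mathcal T^*(x)\ne y).$$
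Nodes of equal depth receive disjoint sets of examples, so their losses sum to at most $\mathrm{OPT}_D$. An example is misclassified only if its label leaves the list at some split. Summing over the depths gives the error bound. $\square$

## 8 Proof of Theorem 2

Put $\phi=(\ln k)^{-1/8}$ and $\theta=\ln\ln k/(48\ln T)$. Then $T=k^{o(1)}$, $\theta\le1/48$ and $T^{3\theta}=\phi^{-1/2}$.

**The template.** Divide $[k]$ into blocks $B_1,\dots,B_r$. The first has $\lfloor k/T^2\rfloor$ labels. Each later block has $\lfloor\phi^2s\rfloor$ labels, where $s$ is the total size of the earlier blocks; the last block may be smaller. Then $r=O(\phi^{-2}\ln T)=o(\log k)$.

The template tree is a chain whose $j$th node, for $j<r$, peels off $B_j$. Each block carries a balanced tree. The depth is $(1+o(1))\log_2k$.

Each internal node has a *profile* $q\in[0,1]^k$, where $q_y$ is the probability of output $1$ on class $y$.

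- The $j$th chain node has $q_y=\phi$ on earlier blocks, $q_y=1$ on $B_j$, and $q_y=0$ on later blocks.
- A node inside a block has $q_y=1$ on its right subtree, $q_y=0$ on its left subtree, and $q_y=1/2$ elsewhere.

**The problem.** The $k-1$ *planted* classifiers have the template profiles, relabeled by one common uniformly random permutation. For each template profile there are also $N=100kQ$ *decoys*, each relabeled by its own independent uniform permutation.

The label is uniform. The input $x$ is the vector of all classifier outputs, which are independent given the label. The oracle breaks ties by a uniformly random order of $\mathcal H$. The planted classifiers form a label tree of error zero, which proves part 1.

**Only decoys are returned.** For a template node $j$, consider the run in which all planted classifiers except that of $j$ are deleted. In this run the $N+1$ classifiers of type $j$ are exchangeable. The planted one is therefore returned with probability at most $Q/(N+1)$.

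If the first planted classifier returned in the actual run has type $j$, the two runs agree up to and including that call. So the actual run returns a planted classifier with probability at most $kQ/(N+1)\le0.01$.

**The effect of one decoy.** Consider a tree over decoys, with no decoy repeated on a path. For a node $v$, define
$$a_y(v)=P(x\text{ reaches }v\mid y),\qquad M_i(v)=\frac1k\sum_ya_y(v)^i,\qquad\Psi(v)=M_2(v)\,M_1(v)^{-\theta}.$$
Call $v$ *large* if $M_1(v)\ge k^{-1/4}$. For a large node, $kM_1\ge kM_2\ge kM_1^2\ge\sqrt k$.

Fix a path to a large node $v$, and a new decoy with profile $q$ to be tested there. For $i=1,2$, the ratio $M_i(\text{child})/M_i(v)$ is a weighted average of $q_y^i$ or of $(1-q_y)^i$. The weights $a_y(v)^i$ lie in $[0,1]$, sum to at least $\sqrt k$, and are independent of the new decoy's permutation.

Randomly permuted values are negatively associated, so Hoeffding's inequality applies [19]. Each of the four ratios is within $k^{-0.1}$ of the corresponding unweighted average, except with probability $2\exp(-2k^{0.3})$. There are at most $(2kN)^{T+1}=\exp(k^{1/4+o(1)})$ choices of a path of length below $T$ and a decoy. With probability $1-o(1)$, all these estimates hold together.

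Let bars denote unweighted averages over $[k]$, and set
$$F(q)=\overline{q^2}\;\bar q^{\,-\theta}+\overline{(1-q)^2}\;(1-\bar q)^{-\theta}.$$
We claim that $F(q)\le1+1/T$ for every template profile.

- For a node inside a block, $q_y=1/2$ on all but $o(k)$ labels. Hence $F(q)=2^{\theta-1}+o(1)\le1$.
- For the first chain node, $F(q)=\bar q^{\,1-\theta}+(1-\bar q)^{1-\theta}\le1/T+1$.
- For a later chain node $j$, let $s$ be the size of the earlier blocks. Put $\mu=\phi s/k\ge T^{-3}$ and $\beta=|B_j|/k\le\phi\mu$. Then
$$\bar q=\mu+\beta,\qquad\overline{q^2}\le2\phi\mu,\qquad\overline{(1-q)^2}=1-\bar q-(1-\phi)\mu.$$
It follows that $F(q)\le2\sqrt\phi\,\mu+1-(1-\phi)\mu\le1$.

In every case $\bar q$ and $1-\bar q$ are at least $T^{-3}=k^{-o(1)}$. Errors of $k^{-0.1}$ in the four averages thus change $F$ by at most $1/T$. So at every large internal node $v$,
$$\sum_{u\text{ child of }v}\Psi(u)\le(1+2/T)\,\Psi(v). \tag{2}$$

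**Counting leaves.** Let the tree have $S$ leaves and depth at most $T$. Let $\mathcal F$ consist of the first node that is not large on each path. Since $\Psi(\text{root})=1$, inequality (2) gives $\sum_{v\in\mathcal F}\Psi(v)\le e^2$. Hence
$$\sum_{v\in\mathcal F}M_2(v)\le e^2k^{-\theta/4}.$$

Further splitting does not increase the sum of $M_2$. A leaf $\ell$ with label $y$ contributes $a_y(\ell)/k\le\sqrt{M_2(\ell)/k}$ to the accuracy. There are at most $k^{1/4}$ large leaves, and each contributes at most $1/k$. Applying Cauchy–Schwarz to the other leaves, the accuracy is at most
$$k^{-3/4}+e\sqrt{S/k^{1+\theta/4}}.$$
Accuracy $1/2$ therefore requires $S\ge k^{1+\theta/4}/40$, which exceeds the stated bound for large $k$. Averaging over the construction yields a fixed problem. $\square$

## 9 Proof of Corollary 1

The size and depth bounds use only admissibility.

At a node with $m$ labels, the functions $\mathbf 1[y\notin A_{h(x)}]$ realize at most $4^m(es/d)^d$ patterns on $s\ge d$ points. Their VC dimension is therefore $O(d+m)$.

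We use the relative deviation bound [20]. For binary losses of VC dimension $V$, a sample of size $O((V\ln(1/\epsilon')+\ln(1/\delta'))/\epsilon')$ ensures, with probability $1-\delta'$, that the empirical minimizer has loss at most twice the minimum plus $\epsilon'$.

A buffer is an i.i.d. sample conditioned on reaching its node with a listed label. Apply the bound with $\epsilon'=\epsilon/T$ and $\delta'=\epsilon/k^2$. There are at most $k^2$ splits, so with probability $1-\epsilon$ it holds for all of them. As in Section 7, their losses then sum to at most $2T\cdot\mathrm{OPT}_D+\epsilon$ at all times.

A mistake occurs only if the label leaves the list at an existing split, or if the example enters a buffer. The first kind contributes at most $2n(T\cdot\mathrm{OPT}_D+\epsilon)$ in expectation.

For the second kind, at most $k^{1+\delta}$ nodes have buffers. By (1), the list sizes at any one depth sum to at most $k^{1+\delta}$. Summing the capacities, and using $\ln k\le T$, gives the remaining term. $\square$

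## 10 Proof of Theorem 3

We build a label tree recursively, with an ensemble at each node. Consider a node with label set $A$ of size $m\ge2$. If $P(y\in A)=0$, split $A$ evenly in any way. Otherwise all expectations below are conditioned on $y\in A$. Put $\lambda=c\,\epsilon/(D\log_2^2k)$.

**Residuals.** We maintain a model $p(x)$, a distribution on $A$ that is initially uniform. For $z\in A$ and a function $f$, define
$$w_z=P(y=z)+\mathbb E\,p_z(x),\qquad g_z(f)=\mathbb E\big[f(x)(\mathbf 1[y=z]-p_z(x))\big],\qquad u_z(f)=\frac{g_z(f)}{\sqrt{w_z}}.$$
Since $\sum_zw_z=2$, Cauchy–Schwarz gives
$$\|u(f)\|_2^2\le2\,\mathbb Ef^2,\qquad\|g(f)\|_1\le\sqrt2\,\|u(f)\|_2. \tag{3}$$

A *probe* draws a standard Gaussian $\xi\in\mathbb R^A$ and sets $a_z=\xi_z/\sqrt{w_z}$. It calls the oracle with $\omega=a_y-\sum_za_zp_z(x)$ for $y\in A$, and $\omega=0$ otherwise. The answer maximizes $|\langle\xi,u(h)\rangle|$. For a small absolute constant $c_0$, let
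$$\Lambda=\min\{m,\ d\ln(ed/\lambda)\},\qquad r=c_0\lambda\sqrt{\frac{\ln2q}{\Lambda+\ln2q}}.$$

**Lemma 2.** *If some $h^*\in\mathcal H$ has $\|u(h^*)\|_2\ge\lambda$, then with probability at least $1/2$, one of $q$ independent probes returns $h$ with $\|u(h)\|_2>r$.*

*Proof.* With probability at least $3/4$, some probe has $|\langle\xi,u(h^*)\rangle|\ge c\lambda\sqrt{\ln2q}$.

Let $Z(\xi)$ be the supremum of $|\langle\xi,u(h)\rangle|$ over those $h$ with $\|u(h)\|_2\le r$. Clearly $\mathbb EZ\le r\sqrt m$. A class of VC dimension $d$ has $L_2$ covering numbers at most $(e/s)^{Cd}$ at scale $s\le1$. By (3) and Dudley's integral [21], we also have $\mathbb EZ\le Cr\sqrt{d\ln(e/r)}$. Since $r\ge c_0\lambda/\sqrt{3\Lambda}$, the two bounds give
$$\mathbb EZ\le Cr\sqrt{\Lambda\ln(e/c_0)}.$$

The function $Z$ is $r$-Lipschitz. By Gaussian concentration, with probability at least $3/4$ all $q$ probes satisfy
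$$Z\le\mathbb EZ+r\sqrt{2\ln4q}\le Cc_0\sqrt{\ln(e/c_0)}\;\lambda\sqrt{\ln2q}.$$
For small $c_0$ this is less than $c\lambda\sqrt{\ln2q}$. When both events hold, some probe's maximizer has norm greater than $r$. $\square$

**Boosting.** In each round, run $O(\log(k\Pi))$ batches of $q$ probes, and also examine the constant function $1$. If some candidate $h$ has $\|u(h)\|_2>r$, put $v_z=g_z(h)/(2w_z)$ and update
$$p_z(x)\ \propto\ p_z(x)\,e^{v_zh(x)}.$$
Otherwise stop.

We have $|v_z|\le1/2$, and $e^s\le1+s+s^2$ on that range. So the log loss $\mathbb E[-\ln p_y(x)]$ changes by at most
$$-\langle v,g(h)\rangle+\sum_zv_z^2\,\mathbb Ep_z\le-\|u(h)\|_2^2/4.$$
The log loss starts at $\ln m$, so there are at most $4\ln m/r^2$ updates. By Lemma 2 and a union bound over all rounds, with probability $0.9$ every node stops with
$$\|u(h)\|_2\le\lambda\qquad\text{for all }h\in\mathcal H\cup\{1\}. \tag{4}$$

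**The confusion graph has a sparse cut.** Draw $z\sim p(x)$, independently of $y$ given $x$. Let $\mathcal T^*$ attain $\mathrm{OPT}_D$, and let $e_A$ be its error given $y\in A$.

Fix a node of $\mathcal T^*$ with classifier $h$. Let $s(y)=\pm1$ indicate the side of a label below this node, and let $s(y)=0$ for other labels. Define
$$\ell(x,y)=\tfrac12\big(|s(y)|-h(x)s(y)\big)\in\{0,1\}.$$
If $\ell(x,y)=1$ then $\mathcal T^*$ errs, so $\mathbb E\,\ell(x,y)\le e_A$. By (3) and (4),
$$|\mathbb E\,\ell(x,y)-\mathbb E\,\ell(x,z)|=\tfrac12\big|\langle|s|,g(1)\rangle-\langle s,g(h)\rangle\big|\le\sqrt2\,\lambda.$$
If $y$ and $z$ lie on opposite sides of the node, then $\ell(x,y)+\ell(x,z)=1$. This event therefore has probability at most $2e_A+\sqrt2\lambda$.

Some subtree of $\mathcal T^*$ contains between $m/3$ and $2m/3$ labels of $A$. If exactly one of $y,z$ lies in it, they are separated at one of its at most $D$ proper ancestors. Hence the graph on $A$ weighted by the law of $\{y,z\}$ has a $1/3$-balanced cut of weight at most $D(2e_A+\sqrt2\lambda)$.

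**Splitting.** Leighton and Rao [22] find in polynomial time a $1/4$-balanced cut whose weight is $O(\log m)$ times that of the best $1/3$-balanced cut. We split $A$ along this cut and send $x$ to the side with more mass under $p(x)$.

If $x$ is misrouted, then $z$ crosses the cut with conditional probability at least $1/2$. So the probability of misrouting is $O(D\log k)(e_A+\lambda)$.

The tree has $O(\log k)$ levels, and the label sets within a level are disjoint. Weighting by $P(y\in A)$ and summing gives error $O(D\log^2k)(\mathrm{OPT}_D+\lambda)$, as required.

A node stores $O(\lambda^{-2}\ln k\,(1+\Lambda/\ln2q))$ classifiers. Summing along a path bounds the number of evaluations. Since $\Lambda\le m$ and the values of $m$ over all nodes sum to $O(k\log k)$, the bounds on storage and calls follow. $\square$

## 11 Proof of Theorem 4

For a small absolute constant $c_1$, put
$$t^2=4\ln(200kQ),\qquad n=\lfloor c_1d/\ln k\rfloor,\qquad\alpha=3t/\sqrt n.$$
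The lower bound on $d$ ensures that $\alpha\le1/2$.

**The problem.** The label is uniform. The *planted* classifiers output the $\log_2k$ bits of $\rho(y)$, where $\rho:[k]\to\{\pm1\}^{\log_2k}$ is a uniformly random bijection. They form a complete label tree of error zero.

By the ε-net theorem [23], there is a set $\Sigma\subseteq\{\pm1\}^k$ with $\ln|\Sigma|=O(n+\ln k)$ that meets every halfspace of uniform measure at least $16^{-(n+1)}$. A decoy profile $v\in[-1,1]^k$ is specified by three things:

- a vector $\sigma\in\Sigma$;
- a set $I$ of at most $n$ labels;
- a vector $b$ supported on $I$, with $\|b\|_2\le2t$, whose entries on $I$ are signed powers of two with magnitude in $[t/\sqrt n,1]$.

We set $v=b$ on $I$ and $v=\alpha\sigma$ elsewhere. Each profile has $Q$ decoys, with $\mathbb E[h(x)\mid y]=v_y$. All outputs are independent given $y$, and $x$ is the vector of outputs. Then $\log_2|\mathcal H|=O(n\ln k+\ln Q)\le d$. The oracle breaks ties in favor of decoys, in a fixed order.

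For $a\in\mathbb R^k$, define
$$K(a)=\max\{\langle a,u\rangle:\|u\|_\infty\le1,\ \|u\|_2\le t\}=\min_{a=a'+a''}\big(\|a'\|_1+t\|a''\|_2\big).$$
The two expressions agree by convex duality.

**Lemma 3.** *For every $a$, some decoy profile satisfies $\langle a,v\rangle\ge K(a)$.*

*Proof.* Let $u$ attain $K(a)$, with $u_ya_y\ge0$ for all $y$. Put $I=\{y:|u_y|>t/\sqrt n\}$, so that $|I|\le n$. On $I$, round the magnitudes of $u$ up to powers of two to obtain $b$. Then $\|b\|_2\le2t$ and $\langle a,b\rangle\ge\sum_{y\in I}a_yu_y$.

Divide the remaining labels greedily into at most $n+1$ groups $G$, each with $\|u_G\|_2^2\le2t^2/n$. Then
$$\sum_{y\notin I}a_yu_y\le t\sqrt{2/n}\,\sum_G\|a_G\|_2.$$
For uniform $\sigma$, the Paley–Zygmund inequality and symmetry give $\langle a_G,\sigma_G\rangle\ge\|a_G\|_2/2$ with probability at least $3/32$. The groups are independent, so some $\sigma\in\Sigma$ satisfies
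$$\sum_{y\notin I}a_y\sigma_y\ge\tfrac12\sum_G\|a_G\|_2.$$
Since $\alpha/2\ge t\sqrt{2/n}$, this profile works. $\square$

**Only decoys are returned.** Run the algorithm against the oracle restricted to decoys. This run is independent of $\rho$. For a query $\omega$, put $a_z=\mathbb E[\omega\mathbf 1[y=z]]$.

Every profile still has an unreturned decoy, whose score is $|\langle a,v\rangle|$. By Lemma 3, the best decoy scores at least $K(a)$.

A planted classifier scores $|\langle a,s\rangle|$, where $s$ is a uniform balanced sign vector. Generate $s$ by choosing a random perfect matching of $[k]$ and orienting its pairs independently. Let $a=a'+a''$ attain $K(a)$. Hoeffding's inequality gives
$$P\big(|\langle a'',s\rangle|>t\|a''\|_2\big)\le2e^{-t^2/4}.$$
Outside this event, $|\langle a,s\rangle|\le K(a)$. By a union bound, with probability at least $0.99$ no planted classifier wins any query, and the actual run equals the restricted one. By averaging, we may fix $\rho$.

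**A change of measure.** Consider a predictor over decoys. We may assume that it is deterministic and never repeats an evaluation. Let $\nu$ be the law under which all outputs are independent fair signs.

For each $y$, suppose we stop the predictor so that the profiles evaluated so far always satisfy $\sum_iv_{i,y}^2\le B$. Let $E_y$ be an event determined at that stopping time.

The likelihood ratio of class $y$ to $\nu$ is $L=\prod_i(1+v_{i,y}h_i(x))$. Under $\nu$, the process $L^2/\prod_i(1+v_{i,y}^2)$ is a martingale, so $\mathbb E_\nu L^2\le e^B$. Cauchy–Schwarz gives $P(E_y\mid y)\le\sqrt{e^B\nu(E_y)}$. If at most $M$ of the events $E_y$ occur in any run, then
$$\frac1k\sum_yP(E_y\mid y)\le\sqrt{e^BM/k}. \tag{5}$$

**Part 1.** Suppose the predictor makes at most $j\le1/\alpha^2$ evaluations. Call $y$ *marked* once the evaluated profiles have $\sum_ib_{i,y}^2>1$. Stop just before the evaluation that would mark $y$, or at the end. Let $E_y$ be the event that $y$ is marked or predicted.

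We may take $B=\alpha^2j+1\le2$ and $M=4t^2j+1\le n$. By (5), the accuracy is at most $e\sqrt{n/k}<1/2$. So more than $1/\alpha^2=n/(9t^2)$ evaluations are needed, which proves part 1.

**Part 2.** Let a tree have $S$ leaves and accuracy at least $1/2$. Then $S\ge k/2$. Put $j=\lceil4\ln(10S)\rceil$, and now call $y$ marked once it belongs to the set $I$ of an evaluated decoy.

Under class $y$, a path of length $j$ that does not mark $y$ has probability at most $((1+\alpha)/2)^j\le(3/4)^j$. There are at most $S$ such paths, so together they have probability at most $0.1$.

Let $E_y$ be the event that $y$ is marked or predicted within the first $j$ evaluations. Stopping as before, we apply (5) with $B=\alpha^2j$ and $M=nj+1$. The accuracy is at most
$$0.1+\sqrt{e^{\alpha^2j}(nj+1)/k}.$$
If $j\le\ln k/(4\alpha^2)$, then $j\le n\le k^{1/4}$, and this bound is $0.1+o(1)$. Hence
$$j>\frac{n\ln k}{36t^2}\ge\frac{c\,d}{\ln(kQ)}.$$
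Since $j=O(\ln S)$, part 2 follows. $\square$
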